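# Complete Classes and Bayes Optimal Designs for the Generalized Partial Credit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study optimal test designs for estimating abilities in the generalized partial credit model (GPCM). Bürkner, Schwabe, and Holling gave necessary conditions for a single dichotomous item to be Bayes optimal under a symmetric weight distribution, and examined their sufficiency numerically for three response categories. We obtain a necessary and sufficient condition for any number of categories, any discrimination vector, and any weight distribution. We also prove that their conditions are sufficient for a class containing all uniform and normal distributions. These results follow from an identity: the information function of every GPCM item is a mixture of information functions of dichotomous items. A second identity covers items with a common discrimination and ordered thresholds, with equal-threshold items as the mixture components. In both cases the design problem becomes one-dimensional, and we determine exactly when other items can occur in a Bayes optimal design. If the discrimination is unrestricted, no Bayes optimal design exists, which answers a question of those authors.

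*Key words:* optimal design; Bayesian design; complete class; partial credit model; ordered thresholds; item response theory.

## 1. Introduction

Many tasks in psychological and educational tests are scored in more than two ordered categories. A standard model for such responses is the partial credit model (Masters, 1982), or its extension by discrimination parameters, the GPCM (Muraki, 1992). Once the item parameters have been calibrated, one may ask which items measure a person's ability most precisely. The answer depends on the unknown ability. Bayesian design criteria deal with this by averaging over a weight distribution (Chaloner & Larntz, 1989; Firth & Hinde, 1997).

Graßhoff, Holling, and Schwabe (2012) studied these criteria for the Rasch model, and Bürkner, Schwabe, and Holling (2019; henceforth BSH, with the numbering of the arXiv version) extended the analysis to the GPCM. BSH showed that the locally optimal item $\tau^*$ uses only its two extreme categories. Their Theorem 2 gives necessary conditions for $\tau^*$ to remain Bayes optimal under a symmetric weight distribution. Sufficiency requires an inequality over all threshold vectors, which they checked numerically for three categories. They left open asymmetric weights and the general case of a varying discrimination. They also pointed out that $\tau^*$ is not a realistic ordinal item.

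The present paper addresses these issues by comparing entire information functions. The closest earlier result of this kind that we know is due to Huynh (1994, 1996). By factoring the polynomial associated with a partial credit item, he decomposed its score into independent binary and trinary scores, where the trinary components cannot in general be removed. We show that dichotomous items always suffice if one allows mixtures and gives each component the total discrimination of the item. We then prove a corresponding result within the class of items with ordered thresholds. Complete class theorems such as those of Yang and Stufken (2009) improve a design at a fixed parameter value. Our identities hold at all abilities simultaneously, as Bayesian criteria require.

Section 2 fixes the notation, and Section 3 states the two identities. Section 4 characterizes Bayes optimality; the direct strengthening of Theorem 2 of BSH is Theorem 4. Sections 5 and 6 contain examples and a discussion. The proofs are collected in the Appendix.

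## 2. The Model

An item $x$ with categories $0,\dots,J$ has thresholds $\tau_1,\dots,\tau_J$ and positive discriminations $\alpha_1,\dots,\alpha_J$. Put
$$A_j=\sum_{s=1}^j\alpha_s,\qquad c_j=\exp\Big(-\sum_{s=1}^j\alpha_s\tau_s\Big),\qquad Z(\theta)=\sum_{j=0}^Jc_je^{A_j\theta},$$
so that $A_0=0$ and $c_0=1$. A person with ability $\theta$ responds in category $j$ with probability $\pi_j(\theta)=c_je^{A_j\theta}/Z(\theta)$. The Fisher information is
$$M(\theta,x)=(\log Z)''(\theta)=\sum_{j<k}(A_k-A_j)^2\pi_j(\theta)\pi_k(\theta).\tag{1}$$
Since $Z'/Z$ increases from $0$ to $A_J$,
$$\int M(\theta,x)\,d\theta=A_J.\tag{2}$$

We consider two design regions. Each contains a location family of items that we call *basic*.

**Unrestricted thresholds.** In $\mathcal X_U$ the discrimination vector is fixed and the thresholds are free. As in BSH, limiting items are included: we allow $c_j=0$ for $0<j<J$. The basic item at location $t$ has $c_1=\dots=c_{J-1}=0$ and $c_J=e^{-A_Jt}$. This is a dichotomous two-parameter logistic (2PL) item with information $m_{A_J}(\theta-t)$, where
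$$m_A(\theta)=\frac{A^2}{4\cosh^2(A\theta/2)}.$$

**Ordered thresholds.** In $\mathcal X_O$ we fix $\alpha_1=\dots=\alpha_J=\alpha$, as in Muraki (1992), and require finite thresholds $\tau_1\le\dots\le\tau_J$. Thus every category is a most probable one at some ability. The basic item at location $t$ has $\tau_1=\dots=\tau_J=t$ and information $m_O(\theta-t)$, where
$$m_O(\theta)=\frac{\alpha^2}{4\sinh^2(\alpha\theta/2)}-\frac{(J+1)^2\alpha^2}{4\sinh^2((J+1)\alpha\theta/2)},\qquad m_O(0)=\frac{\alpha^2J(J+2)}{12}.$$

We write $m$ for $m_{A_J}$ or $m_O$, according to the region. A design $\xi$ is a probability measure on the region, that is, an approximate design. Its information is $M(\theta,\xi)=\int M(\theta,x)\,\xi(dx)$.

## 3. Complete Classes and Locally Optimal Designs

**Theorem 1.** *Let $x\in\mathcal X_U$ and $A\ge A_J$. Suppose that $A>A_J$ or that $x$ is not basic. Then*
$$M(\theta,x)=\int m_A(\theta-t)\,w(t)\,dt\qquad\text{for all }\theta,$$
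*where*
$$w(t)=\frac1\pi\,\frac{\sum_{j<k}(A_k-A_j)\sin\big(\pi(A_k-A_j)/A\big)\,\pi_j(t)\pi_k(t)}{\big|\sum_j\pi_j(t)e^{i\pi A_j/A}\big|^2}.\tag{3}$$
*The function $w$ is strictly positive and has integral $A_J/A$.*

For $A=A_J$, the item therefore has the same information function as a design of dichotomous items. The proof recovers $w$ from boundary values of a holomorphic function. This device is standard in the theory of Thorin–Bernstein functions (Schilling, Song, & Vondraček, 2012).

For $J\ge2$, dichotomous items lie outside $\mathcal X_O$, so this region needs a further argument. Ordered thresholds mean that the sequence $(c_j)$ is log-concave. The zeros of polynomials with log-concave coefficients have been studied, for example, by Handelman (2010). We need the following property of them, which we have not found in the literature.

**Lemma 1.** *Let $P(z)=\sum_{j=0}^Jc_jz^j=\prod_{k=1}^J(1+r_kz)$ have positive coefficients, with $j\mapsto\log c_j$ concave but not affine. Put $\rho=(J+1)/J$. Then, with principal powers, all coefficients of*
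$$Q(y)=\prod_{k=1}^J(1+r_k^\rho y)$$
*are positive.*

The map $P\mapsto Q$ sends $1+z+\dots+z^J$ to $1+y^J$. It thus turns basic items of $\mathcal X_O$ into basic items of $\mathcal X_U$, which lets us transfer Theorem 1.

**Theorem 2.** *For every non-basic $x\in\mathcal X_O$ there is a strictly positive probability density $w$ such that*
$$M(\theta,x)=\int m_O(\theta-t)\,w(t)\,dt\qquad\text{for all }\theta.$$

In either region, we may replace each non-basic item of a design $\xi$ by its mixture. This gives a probability measure $\mu_\xi$ on $\mathbb R$ with
$$M(\theta,\xi)=\int m(\theta-t)\,\mu_\xi(dt)\qquad\text{for all }\theta.\tag{4}$$
Hence the designs on basic items form an essentially complete class for every criterion based on the information function, whether local, Bayesian, or maximin. For $\mathcal X_U$, the local consequence is the optimality result of BSH. For $\mathcal X_O$ it reads as follows.

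**Corollary 1.** *The unique locally optimal design in $\mathcal X_O$ at $\theta_0$ is the one-point design with $\tau_1=\dots=\tau_J=\theta_0$. Its efficiency relative to the optimum in $\mathcal X_U$ is $(J+2)/(3J)$.*

For $J=2$, this also follows from the analysis of trinary items by Akkermans and Muraki (1997).

## 4. Bayesian Optimal Designs

Let $\Pi$ be any probability distribution of $\theta$, with expectation $\mathbb E$. We consider the criteria
$$\psi_0(\xi)=\mathbb E[\log M(\theta,\xi)],\qquad \psi_v(\xi)=\frac1v\,\mathbb E[M(\theta,\xi)^v]\quad(v<0).$$
BSH treat $v=0$ and $v=-1$. A design is *Bayes optimal* if it maximizes $\psi_v$ and its criterion value is finite.

**Theorem 3.** *Let the region be $\mathcal X_U$ or $\mathcal X_O$, let $v\le0$, and suppose that some design has a finite criterion value.*

*(a) There is a Bayes optimal design on basic items. If $\Pi$ has a density, there is only one such design, and all Bayes optimal designs have the same information function.*

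*(b) A design $\xi$ is Bayes optimal if and only if*
$$\mathbb E\big[M(\theta,\xi)^{v-1}m(\theta-t)\big]\le\mathbb E\big[M(\theta,\xi)^v\big]<\infty\qquad\text{for all }t\in\mathbb R.\tag{5}$$

*(c) A design $\xi$ giving positive weight to the non-basic items is Bayes optimal if and only if $\Pi$ has a density proportional to $M(\theta,\xi)^{1-v}$.*

*(d) Let $J\ge2$. A design that is Bayes optimal among the designs on $\mathcal X_U$ with finite thresholds is Bayes optimal on all of $\mathcal X_U$, and hence satisfies the condition in (c).*

The general equivalence theorem (Firth & Hinde, 1997) involves all $J$ thresholds, whereas (5) involves one real variable. Part (c) shows that non-basic items are optimal only when the information function matches the weight distribution exactly.

We now turn to the one-point design $\tau^*$, the basic item of $\mathcal X_U$ at a location $\theta_0$. By a shift we take $\theta_0=0$. For this item write $A=A_J$ and
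$$q=\pi_0\pi_J=\frac{1}{4\cosh^2(A\theta/2)},\qquad D=\pi_J-\pi_0=\tanh(A\theta/2).$$
When $\mathbb E[q^v]<\infty$, put $\mathbb E_v[X]=\mathbb E[q^vX]/\mathbb E[q^v]$.

**Theorem 4.** *Let $J\ge1$, the discrimination vector, and $v\le0$ be arbitrary.*

*(a) For any $\Pi$, the design $\tau^*$ is Bayes optimal on $\mathcal X_U$ if and only if $\mathbb E[q^v]<\infty$ and*
$$(1-y^2)\,\mathbb E_v\big[(1-yD)^{-2}\big]\le1\qquad\text{for all }y\in(-1,1).\tag{6}$$

*(b) Suppose that $\Pi$ has an even density $f$ such that $u\mapsto f(\sqrt u)$ is log-concave on $(0,\infty)$. Then $\tau^*$ is Bayes optimal if and only if $\mathbb E[q^v]<\infty$ and $\mathbb E_v[q]\ge1/6$. In particular, the conditions*
$$\psi_0:\quad\mathbb E[\pi_0\pi_J]\ge\frac16,\qquad\qquad\psi_{-1}:\quad\mathbb E[(\pi_0\pi_J)^{-1}]\le6\tag{7}$$
*are necessary and sufficient.*

*(c) The condition for $\psi_0$ in (7) is also necessary and sufficient if $\Pi$ is symmetric and its distribution function $G$ is such that $\theta^{-1}\operatorname{logit}G(\theta)\in[0,\infty]$ is nondecreasing on $(0,\infty)$.*

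The inequalities (7) are the necessary conditions in Theorem 2 of BSH. The assumptions in (b) and (c) do not depend on the scale. Part (b) covers the uniform and normal distributions, all densities proportional to $\exp(-|\theta/s|^p)$ with $p\ge2$, and their symmetric truncations. Example 3 shows that some assumption of this kind is needed.

For scale families, BSH state that a critical scale exists for $\psi_0$. This extends to every criterion $\psi_v$, and one can say exactly when the critical scale is positive.

**Theorem 5.** *Let $\Pi_s$ be the distribution of $sV$, $s>0$, where $V$ is symmetric about $0$. For each $v\le0$ there is $\tilde s_v\in[0,\infty]$ such that $\tau^*$ is Bayes optimal under $\Pi_s$ if and only if $s\le\tilde s_v$. Moreover, $\tilde s_v>0$ if and only if $\mathbb E[e^{\varepsilon|V|}]<\infty$ for some $\varepsilon>0$.*

BSH also asked whether the best one-point design fails to be Bayes optimal for every symmetric $\Pi$ when the discrimination may vary. It does, for a more general reason.

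**Corollary 2.** *If the discriminations may be chosen freely, then for every design $\xi$ there is a design $\xi'$ of dichotomous items with $M(\theta,\xi')=2M(\theta,\xi)$ for all $\theta$. Hence no design with a finite information function is Bayes optimal, for any $\Pi$ and any $v\le0$.*

## 5. Examples

We revisit the three families considered by BSH and, for the Rasch model, by Graßhoff et al. (2012). The numerical solutions of (7) are theirs. The statements about $\tau^*$ below hold for every $J$ and every discrimination vector, with $A=A_J$.

*Example 1* (Uniform distribution on $[-s,s]$): Here $\mathbb E[q]=\tanh(As/2)/(2As)$ and $\mathbb E[q^{-1}]=2+2\sinh(As)/(As)$. Theorem 4(b) gives
$$\tilde s_0\approx2.5757/A,\qquad\tilde s_{-1}\approx2.1773/A.$$

*Example 2* (Normal distribution with standard deviation $s$): Here $\mathbb E[q^{-1}]=2+2e^{A^2s^2/2}$, and Theorem 4(b) gives
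$$\tilde s_0\approx1.683/A,\qquad\tilde s_{-1}=\sqrt{2\log2}/A.$$

By (4), every design on $\mathcal X_U$, and hence on $\mathcal X_O$, satisfies $M(\theta,\xi)\ge Ce^{-A|\theta|}$ for some $C>0$. The condition of Theorem 3(c) therefore fails in Examples 1 and 2 at every scale. All Bayes optimal designs consist of dichotomous items in $\mathcal X_U$, and of equal-threshold items in $\mathcal X_O$.

*Example 3* (Logistic distribution with density $f(\theta)=1/(4s\cosh^2(\theta/(2s)))$): We show in the Appendix that
$$\tilde s_v=\frac1{(1-v)A}.\tag{8}$$
For $\psi_{-1}$, condition (7) allows $s$ up to about $0.603/A$, and BSH observed numerically that it is not sufficient. The exact bound is $1/(2A)$.

For $\psi_0$ we can also solve the problem for all $s>1/A$. Apply Theorem 1 to a 2PL item with discrimination $1/s$ and normalize (3). This shows that basic items with location density
$$\frac{A}{2\pi}\,\frac{\sin(\pi/(As))}{\cosh(t/s)+\cos(\pi/(As))}\tag{9}$$
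have information $Af(\theta)$. Then (5) holds with equality, so this design is Bayes optimal.

Now let $J\ge2$ and $\alpha_1=\dots=\alpha_J=\alpha$. A $\psi_0$-optimal design on $\mathcal X_U$ with finite thresholds exists if and only if $s\ge1/\alpha$. To see this, consider the item with the ordered thresholds
$$\tau_j=\frac1\alpha\log\frac{j}{J+1-j}.\tag{10}$$
It has $Z=(1+e^{\alpha\theta})^J$ and information $Jm_\alpha$. For $s=1/\alpha$ this is proportional to $f$, so the item is Bayes optimal by Theorem 3(c). For $s>1/\alpha$, mix its shifts with the density (9), with $\alpha$ in place of $A$. For $s<1/\alpha$, note from (1) that $M(\theta,x)\ge\alpha^2c_1e^{\alpha\theta}/Z(0)^2$ for $\theta\le0$. No design with finite thresholds can then have information proportional to $f$.

At $s=1/\alpha$, the one-point design (10) is Bayes optimal, while $\tau^*$ is not, by (8). Thus Lemma 1 of BSH, which states that $\tau^*$ is always the best one-point design under symmetric weights, does not hold in general for $J\ge2$. Their necessary conditions (7) are unaffected.

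## 6. Discussion

With unrestricted thresholds and a fixed total discrimination, additional categories produce no information function that dichotomous items could not produce. This explains why the degenerate optimum of BSH persists under Bayesian criteria. Requiring ordered thresholds removes the degeneracy. An optimal design then exists whose items have equal thresholds and use all their categories.

Our results concern approximate designs, but little is lost in a test of $N$ items. Place basic items at the $(i-\tfrac12)/N$ quantiles $t_i$ of $\mu_\xi$. The two distribution functions differ by at most $1/(2N)$, so integration by parts gives
$$\sup_\theta\Big|\sum_{i=1}^Nm(\theta-t_i)-NM(\theta,\xi)\Big|\le\frac12\int|m'(\theta)|\,d\theta,$$
a bound independent of $N$.

Two questions are not settled here. Theorem 2 assumes a common discrimination within the item, and we do not know whether this is needed. For $\mathcal X_O$, condition (5) decides one-point optimality, but we have not reduced it to a single inequality like (7).

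## 7. Appendix

**Proof (Theorem 1).** By rescaling $\theta$ we may assume $A=1$. Then $0\le A_j\le1$ for all $j$, and by assumption some $k$ satisfies $0<A_k<1$ and $c_k>0$. Hence
$$\operatorname{Im}Z(t+iy)=\sum_jc_je^{A_jt}\sin(A_jy)>0\qquad(0<y\le\pi).$$
Also $Z>0$ on $\mathbb R$ and $Z(\bar z)=\overline{Z(z)}$. Therefore $L=Z'/Z$ is holomorphic on a neighborhood of the strip $|\operatorname{Im}z|\le\pi$. It is bounded on the strip, since it tends uniformly to $0$ and $A_J$ at the two ends.

The kernel $1/(4\sinh^2((z-\theta)/2))$ decays exponentially at both ends of the strip. Its only pole there is at $\theta$, with principal part $(z-\theta)^{-2}$. At $z=t\pm i\pi$ it equals $-m_1(\theta-t)$. Integrating $L$ times this kernel around the strip gives
$$M(\theta,x)=L'(\theta)=\frac1{2\pi i}\int\big(L(t+i\pi)-L(t-i\pi)\big)\,m_1(\theta-t)\,dt.$$
Thus the representation holds with $w(t)=\pi^{-1}\operatorname{Im}L(t+i\pi)$. Writing $L=Z'\bar Z/|Z|^2$ and pairing the terms $(j,k)$ and $(k,j)$ gives (3). All terms in its numerator are nonnegative, and the term $(0,k)$ is positive for the index $k$ above. Integrating over $\theta$ and using (2) gives $\int w=A_J$. ∎

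**Proof (Lemma 1).** We join $1+z+\dots+z^J$ to $P$ by a path, and show that the coefficients of $Q$ obey a linear differential equation that preserves positivity.

*Step 1: the path.* For $0\le\lambda\le1$ let $P_\lambda(z)=\sum_jc_j^\lambda z^j$, with zeros $z_1,\dots,z_J$. These zeros stay in a compact subset of $\Omega=\mathbb C\setminus[0,\infty)$. Fix a positively oriented simple contour $\Gamma$ in $\Omega$ around that set. The function $h(z)=-(-z)^\rho$ is holomorphic and zero-free on $\Omega$, and $h'/h=\rho/z$. The polynomial associated with $P_\lambda$ is
$$Q_\lambda(y)=\prod_k\Big(1-\frac y{h(z_k)}\Big)=\sum_{n=0}^Jb_n(\lambda)y^n.$$
By conjugation symmetry the $b_n$ are real, with $b_0=1$ and $b_J=\prod_k|z_k|^{-\rho}>0$. At $\lambda=0$ we have $z_k=e^{2\pi ik/(J+1)}$ and $h(z_k)=e^{i\pi(2k-1)/J}$. Hence $Q_0(y)=1+y^J$.

*Step 2: differentiation.* For small $|y|$,
$$\log Q_\lambda(y)=\frac1{2\pi i}\oint_\Gamma\log\Big(1-\frac y{h(z)}\Big)\frac{P_\lambda'(z)}{P_\lambda(z)}\,dz.$$
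In particular the $b_n$ are smooth in $\lambda$, even where zeros coincide. Denote $\partial/\partial\lambda$ by a dot and drop the index $\lambda$. Since the $\lambda$-derivative of $P'/P$ is $(\dot P/P)'$, integration by parts yields
$$\dot Q(y)=\frac\rho{2\pi i}\oint_\Gamma\frac{y\,Q(y)}{y-h(z)}\,\frac{\dot P(z)}{zP(z)}\,dz.$$
The function $Q(h(z))/P(z)$ is holomorphic on $\Omega$, and $h\ne y$ on and inside $\Gamma$ for small $|y|$. So we may replace $Q(y)$ in the integrand by $Q(y)-Q(h(z))$. Comparing coefficients of $y^n$, for $0<n<J$, gives
$$\dot b_n=\frac\rho{2\pi i}\oint_\Gamma U_n(z)\frac{\dot P(z)}{zP(z)}\,dz,\qquad U_n=\sum_{k\ge n}b_kh^{k-n}.\tag{11}$$
Put $V_n=-\sum_{k<n}b_kh^{k-n}$. Then $(U_n-V_n)/P=h^{-n}Q(h)/P$ is holomorphic on $\Omega$. Hence, for each monomial of $\dot P$, we may use either $U_n$ or $V_n$ in (11).

*Step 3: concavity.* Fix $0<n<J$. A supporting line at $n$ gives
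$$\log c_j=a+uj-\delta_j,\qquad\delta_j\ge0,\quad\delta_n=0.$$
The sequence $(\delta_j)$ is convex and not identically zero, so $\delta_0>0$ or $\delta_J>0$. We have
$$\dot P=aP+uzP'-\sum_j\delta_jc_j^\lambda z^j.$$
The first term contributes $0$ to (11). The second contributes $\rho u\sum_kU_n(z_k)=\rho unb_n$, because $\sum_kyQ(y)/(y-h(z_k))=yQ'(y)$. In the last sum use $U_n$ for $j<n$ and $V_n$ for $j>n$. With the real numbers
$$I(j,d)=\frac1{2\pi i}\oint_\Gamma\frac{z^{j-1}h(z)^d}{P(z)}\,dz,$$
which are continuous in $\lambda$, we obtain
$$\frac{\dot b_n}\rho=unb_n-\sum_{j<n\le k}\delta_jc_j^\lambda I(j,k-n)\,b_k+\sum_{k<n<j}\delta_jc_j^\lambda I(j,k-n)\,b_k.\tag{12}$$

*Step 4: signs.* If $0<j+\rho d<J$, deform $\Gamma$ to a keyhole contour along $[0,\infty)$. The contributions of the small and large circles vanish in the limit. The boundary values of $h$ are $z^\rho e^{-i\pi/J}$ on the upper side, traversed outward, and $z^\rho e^{i\pi/J}$ on the lower side. Therefore
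$$I(j,d)=-\frac{\sin(\pi d/J)}\pi\int_0^\infty\frac{z^{j+\rho d-1}}{P(z)}\,dz.$$
This formula applies to all terms of (12) with $k\neq n$:

- If $j<n<k$, then $0<j+\rho(k-n)\le J-n/J<J$, and $I(j,k-n)<0$.
- If $k<n<j$, then $0<1-n/J\le j+\rho(k-n)<J$, and $I(j,k-n)>0$.

So every $b_k$ with $k\ne n$ has a nonnegative coefficient in (12). The coefficient of $b_J$ is positive if $\delta_0>0$, and that of $b_0$ is positive if $\delta_J>0$.

*Step 5: positivity.* The vector $b=(b_1,\dots,b_{J-1})$ thus satisfies
$$\dot b=B(\lambda)b+\beta(\lambda),\qquad b(0)=0,$$
where $B$ and $\beta$ are continuous, $B$ has nonnegative off-diagonal entries, and $\beta$ has positive entries. Choose $K$ so that $B+K\,\mathrm{Id}$ is entrywise nonnegative on $[0,1]$. Picard iteration for $e^{K\lambda}b(\lambda)$ gives $e^Kb(1)\ge\int_0^1e^{K\lambda}\beta(\lambda)\,d\lambda>0$ entrywise. ∎

**Proof (Theorem 2).** Rescale so that $\alpha=1$. Then $Z(\theta)=P(e^\theta)$ with $P$ as in Lemma 1, and $J\geq2$. Write $r_k=e^{\zeta_k}$ with $|\operatorname{Im}\zeta_k|<\pi$. By (1),
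$$M(\theta,x)=\sum_km_1(\theta+\zeta_k).$$
The logistic density $m_1$ has Fourier transform $\pi\omega/\sinh(\pi\omega)$. It is holomorphic on $|\operatorname{Im}z|<\pi$ and decays exponentially at both ends. A shift of the contour therefore gives
$$\int e^{i\omega\theta}M(\theta,x)\,d\theta=\frac{\pi\omega}{\sinh(\pi\omega)}S(\omega),\qquad S(\omega)=\sum_ke^{-i\omega\zeta_k}.\tag{13}$$
This formula holds for every item of $\mathcal X_U$ with unit discriminations. Let $S_0$ be the function $S$ belonging to $1+z+\dots+z^J$.

Since $\operatorname{Im}P(z)>0$ for $0<\arg z\le\pi/J$, we have $|\operatorname{Im}\zeta_k|<\pi(1-1/J)$. Hence $|\operatorname{Im}\rho\zeta_k|<\pi$, and the same is true for $1+z+\dots+z^J$. It follows that (13) applies to $Q$ with $S(\rho\omega)$ in place of $S(\omega)$, and to $1+y^J$ with $S_0(\rho\omega)$.

By Lemma 1, $Q(e^\theta)$ is the normalizing function of a non-basic item in $\mathcal X_U$. By Theorem 1 with $A=J$, its information is $m_J*w_Q$ for a positive probability density $w_Q$. Taking Fourier transforms yields
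$$S(\rho\omega)=S_0(\rho\omega)\,\widehat{w_Q}(\omega).$$
Replace $\omega$ by $\omega/\rho$ and use (13) again. This gives $M(\cdot,x)=m_O*w$ with $w(t)=\rho\,w_Q(\rho t)$. ∎

In both theorems $w(t)$ is jointly continuous in $t$ and the non-basic item, so $\mu_\xi$ in (4) is well defined. Moreover,
$$S_0(\omega)=\sum_{k=1}^Je^{\pi\omega(J+1-2k)/(J+1)}>0.$$
Thus, in both regions, $m$ has a strictly positive, integrable Fourier transform. It also extends to a bounded holomorphic function on a strip around $\mathbb R$.

**Proof (Corollary 1).** Fourier inversion and $\widehat{m_O}>0$ give $m_O(\theta)<m_O(0)$ for $\theta\ne0$. By (4), a design is locally optimal exactly when $\mu_\xi$ is the point mass at $\theta_0$. By Theorem 2 this excludes non-basic items. The efficiency is $m_O(0)/m_{J\alpha}(0)=(J+2)/(3J)$. ∎

**Proof (Theorem 3).** Let $g(u)=\log u$ for $v=0$ and $g(u)=u^v/v$ otherwise, with $g(0)=-\infty$. Given (4), parts (a) and (b) follow the usual arguments for concave functionals of measures (cf. Lindsay, 1983; Firth & Hinde, 1997).

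(a) By (4), take a maximizing sequence of designs $\mu_n$ on basic items. A subsequence converges vaguely to a measure $\mu$ of mass at most one. Since $m$ is continuous and vanishes at infinity, the information functions converge pointwise. They are bounded by $m(0)$, so Fatou's lemma shows that $\psi_v(\mu)$ is at least the supremum of the criterion. Hence $\mu\ne0$. Its mass is one, since otherwise normalizing it would increase the criterion further.

By strict concavity of $g$, two optimal information functions agree $\Pi$-almost everywhere. They are real analytic by (4), so they agree everywhere if $\Pi$ has a density. Since $\hat m$ has no zeros, the information function determines $\mu$.

(b) Write $M=M(\theta,\xi)$. Suppose (5) holds, and let $\tilde M$ be the information of another design. By (4), $\mathbb E[M^{v-1}\tilde M]\le\mathbb E[M^v]$. Taking expectations in $g(\tilde M)\le g(M)+M^{v-1}(\tilde M-M)$ shows that $\xi$ is optimal.

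Conversely, let $\xi$ be optimal, so that $\mathbb E[M^v]<\infty$. For an item $x$ and $0<\varepsilon\le1/2$, the quotient
$$\varepsilon^{-1}\big\{g\big((1-\varepsilon)M+\varepsilon M(\theta,x)\big)-g(M)\big\}$$
has nonpositive expectation. It increases as $\varepsilon\downarrow0$ and is bounded below by the integrable function $2\{g(M/2)-g(M)\}$. Monotone convergence gives
$$\mathbb E[M^{v-1}M(\theta,x)]\le\mathbb E[M^v].\tag{14}$$
Taking $x$ basic gives (5).

(c) If $\Pi$ has density $CM^{1-v}$, both expectations in (5) equal $CA_J$ by (2), so $\xi$ is optimal.

Conversely, let $\xi$ be optimal, and define
$$\nu(d\theta)=\frac{M^{v-1}}{\mathbb E[M^v]}\,\Pi(d\theta),\qquad F(t)=\int m(\theta-t)\,\nu(d\theta).$$
Condition (5) says that $F\le1$. Since $m$ is bounded away from zero on $[-1,1]$, this implies
$$\sup_t\nu([t-1,t+1])<\infty.\tag{15}$$
Furthermore $\int F\,d\mu_\xi=\int M\,d\nu=1$, so $F=1$ holds $\mu_\xi$-almost everywhere. By Theorems 1 and 2, $\mu_\xi$ gives positive mass to every set of positive Lebesgue measure. Hence $F=1$ Lebesgue-almost everywhere.

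For a continuous function $\chi$ with compact support, let $H=\chi*\nu-A_J^{-1}\int\chi$. This function is continuous, and it is bounded by (15). As $m$ is even, $H*m=\chi*F-\int\chi=0$. Wiener's theorem (Rudin, 1991, Chapter 9) states that a bounded function vanishes almost everywhere if its convolution with an integrable function with zero-free Fourier transform vanishes. So $H=0$ for every $\chi$. This means $\nu(d\theta)=d\theta/A_J$, which is the claim.

(d) The argument in (b) gives (14) for all items with finite thresholds. Let $c_1,\dots,c_{J-1}\downarrow0$ with $c_J$ fixed. Fatou's lemma gives (5). ∎

In the proofs of Theorems 4 and 5 and of (8) we rescale so that $A=1$. Then $m=q=(1-D^2)/4$.

**Proof (Theorem 4).** (a) With $y=\tanh(t/2)$, the addition formula for $\cosh$ gives
$$\frac{m(\theta-t)}{m(\theta)}=\frac{1-y^2}{(1-yD)^2}.$$
So the stated condition is (5) for $\tau^*$. To apply Theorem 3(b), it remains to check that this condition makes $\psi_v(\tau^*)$ finite. This is clear for $v<0$. For $v=0$ we have $\Pi=q\,\nu$, where $\nu$ satisfies (15). Hence $\mathbb E|\theta|<\infty$, and $\mathbb E[\log q]$ is finite.

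(b) and (c). Let $W=|D|$. For symmetric $\Pi$, expansion in powers of $y$ shows that (6) is equivalent to
$$\sum_{k\ge1}\big\{(2k+1)\,\mathbb E_v[W^{2k}]-1\big\}\,y^{2k}\le0\qquad(|y|<1).\tag{16}$$
Letting $y\to0$ shows that $\mathbb E_v[W^2]\le1/3$ is necessary. This inequality is the same as $\mathbb E_v[q]\ge1/6$.

For sufficiency we compare $W$ with a uniform variable, using the single-crossing argument of Karlin and Novikoff (1963). Let
$$\Delta(z)=\mathbb E_v[1_{\{W>z\}}]-(1-z),\qquad 0\le z\le1.$$
Suppose that, for some $z_0\in[0,1]$,
$$\Delta\ge0\text{ on }(0,z_0),\qquad\Delta\le0\text{ on }(z_0,1).\tag{17}$$
Then for every $k\ge2$,
$$\mathbb E_v[W^{2k}]-\frac1{2k+1}=\int_0^12kz^{2k-1}\Delta(z)\,dz\le kz_0^{2k-2}\int_0^12z\Delta(z)\,dz=kz_0^{2k-2}\Big(\mathbb E_v[W^2]-\frac13\Big).$$
So the necessary condition makes every coefficient in (16) nonpositive. It remains to verify (17).

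In case (b), the density $p$ of $W$ under $\mathbb E_v$ satisfies
$$p(\tanh(\theta/2))=\frac{f(\theta)\,q^{v-1}}{\mathbb E[q^v]}\ \propto\ f(\theta)\cosh^{2(1-v)}(\theta/2)\qquad(\theta>0).\tag{18}$$
The function $u\mapsto\log\cosh(\sqrt u/2)$ is concave, because its derivative $\tanh(\sqrt u/2)/(4\sqrt u)$ decreases. Hence (18) is log-concave in $u=\theta^2$, and $\{p>1\}$ is an interval, possibly empty. Thus $\Delta(z)=\int_0^z(1-p)$ is successively nondecreasing, nonincreasing, and nondecreasing. Since $\Delta(0)=\Delta(1)=0$, (17) follows.

In case (c), $v=0$ and
$$\Delta(\tanh(\theta/2))=2\Big(\frac{e^\theta}{1+e^\theta}-G(\theta)\Big)\qquad(\theta>0).$$
This has the sign of the nonincreasing function $1-\theta^{-1}\operatorname{logit}G(\theta)$, which gives (17). ∎

**Proof (Theorem 5).** By symmetry, (6) reads $\mathbb E_v[K_y(W)]\le1$, where $W=\tanh(s|V|/2)$ and
$$K_y(W)=(1-y^2)\sum_{k\ge0}(2k+1)y^{2k}W^{2k}$$
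is bounded and nondecreasing in $W\in[0,1]$.

Suppose $\tau^*$ is optimal at $s$, and let $s'<s$. Then $\mathbb E[q^v]$ is also finite at $s'$. The distributions of $|V|$ under $\mathbb E_v$ at $s$ and $s'$ have a likelihood ratio proportional to
$$\big\{\cosh(s|V|/2)/\cosh(s'|V|/2)\big\}^{-2v},$$
which is nondecreasing in $|V|$. So $|V|$, and hence $W$, is stochastically smaller at $s'$, and $\tau^*$ is optimal at $s'$.

Let $\tilde s_v$ be the supremum of the scales at which $\tau^*$ is optimal, or $0$ if there are none. Suppose $0<\tilde s_v<\infty$. For $s<\tilde s_v$, the necessary condition derived from (16) gives $\mathbb E[q^{v+1}]\ge\mathbb E[q^v]/6$. Together with $q^{v+1}\le q^v/12+12^{-v}$, this yields $\mathbb E[q^v]\le12^{1-v}$. By monotone convergence the same bound holds at $\tilde s_v$, and dominated convergence then gives (6) there.

If $\tau^*$ is optimal at some $s$, then $\Pi_s$ is proportional to $q^{1-v}\nu$ with $\nu$ satisfying (15). Hence $\mathbb E[e^{s|V|/2}]<\infty$. Conversely, suppose that $|V|$ has an exponential moment. For $k\ge1$,
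$$(2k+1)W^{2k}\le3\sum_{j=1}^kW^{2j}\le\frac{3W^2}{1-W^2}=3\sinh^2(sV/2).$$
By dominated convergence, $\mathbb E[q^v]$ is finite for small $s$ and $\mathbb E_v[\sinh^2(sV/2)]\to0$ as $s\to0$. So all coefficients in (16) are nonpositive for small $s$. ∎

**Proof (Equation (8)).** If $\mathbb E[q^v]=\infty$, then $s>1/(1-v)$ and $\tau^*$ is not optimal. Otherwise (18) applies and is proportional to
$$\frac{\cosh^{2(1-v)}(\theta/2)}{\cosh^2(\theta/(2s))}.$$
If $1/s\ge1-v$, its logarithmic derivative $(1-v)\tanh(\theta/2)-s^{-1}\tanh(\theta/(2s))$ is nonpositive for $\theta>0$. Then $p$ is nonincreasing, so $\Delta\le0$ and all coefficients in (16) are nonpositive. If $1/s<1-v$, the displayed function tends to infinity. It is proportional to the density of $\nu$, so (15) fails and $\tau^*$ is not optimal. ∎

**Proof (Corollary 2).** Apply Theorem 1 to each item with $A=2A_J$. Then $2w$ is a probability density, and the corresponding mixture of 2PL items has information $2M(\theta,x)$. Integrating over $\xi$ gives $\xi'$. Doubling a finite information function strictly increases any finite value of $\psi_v$. ∎
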